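# Holding and Convergence Times of the At Once Reference Governor Near a Single Constraint Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The At Once Reference Governor (AORG) holds its reference whenever noise makes a new plan infeasible. This paper determines how much time is lost in this way. We consider a stable linear system with measured state and nondegenerate Gaussian noise. The desired reference has a small steady-state slack $\epsilon$ in exactly one constraint, and the slow modes of that constraint satisfy a nondegeneracy condition. First, it is shown that an AORG moving toward the limit arrives in mean time $O(\epsilon^{-\gamma_0})$, where $\gamma_0$ is an explicit function of the closed-loop eigenvalues. This order is attained for short horizons, and for every horizon if the initial reference is within a fixed distance of the desired one. For a chance-constrained underdamped second-order system, $\gamma_0=1$. Next, the best exponent achievable with the same admissible set is determined for plans lying between the initial and desired references, and a waypoint version of the AORG is shown to attain it. Finally, sharp orders are obtained for short horizons when a single channel, which controls the slow modes, moves along the limit.

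## 1 Introduction

A Reference Governor (RG) enforces constraints on a prestabilized system by filtering its command [2]. Most designs use the maximal output-admissible set, which is made finitely determined by reserving a small steady-state margin $\epsilon$ [3]. The effect of this margin on the complexity of the set has been quantified in [4].

Under Gaussian noise the admissible set is not invariant, so the governor needs a rule for the instants at which the state lies outside it. The schemes in [1], [5], [6] hold the previous reference until a feasibility test is passed again. Convergence of the reference in probability was proven in [5], and almost sure finite-time convergence of a related scheme in [6]. The AORG of Hosseinzadeh, Kolmanovsky, Baruah and Sinopoli [1] commits to $T+1$ reference values at a time, which allows it to be combined with fault detection. It is shown in [1], by an ergodic argument, that every hold ends and that the reference converges.

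These results give no rate. The subsequent discussion of such rules has mainly concerned the validity of the chance constraints in closed loop; see [8], which builds on [7]. That issue is not addressed here. We ask how long the AORG holds, and whether a longer horizon shortens the wait.

The answer is spectral. Suppose that one chance constraint is nearly active, and consider the eigenvalues $\lambda$ observable from it. Let $\rho>0$ be their largest modulus and $\lambda_+$ the largest positive one, with $\lambda_+=0$ if there is none. The relevant exponent is

$$\gamma_0=\sum_{|\lambda|>\theta}\Big(1-\frac{\ln|\lambda|}{\ln\theta}\Big),\qquad \theta=\max\{\rho^2,\lambda_+\}.$$

Under the assumptions of Section 2, which include simplicity of the eigenvalues with $|\lambda|\ge\theta$, the contributions are: 1) the order and limit law of the holding time; 2) the convergence time $\epsilon^{-\gamma_0}$ of an approach to the limit, whose worst case over initial references is not improved by any fixed horizon; 3) the optimal exponent for a given horizon, with a modified AORG that attains it; and 4) the time needed to move one channel along the limit.

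The proofs use three classical ideas: linear recurrences without positive roots must oscillate (cf. [9], [10]), the volume of a zonotope is a sum of determinants [11], and hitting times of rare sets are nearly exponential [12]. Cancelling modes by a few monotone reference steps is the idea of input shaping [13].

Section 2 formulates the problem. Section 3 analyzes a single hold, and Section 4 a whole maneuver. Section 5 works out an example, and Section 6 gives concluding remarks.

**Notation.** $\oplus$ is the Minkowski sum, and vol is Lebesgue measure, equal to 1 on $\mathbb R^0$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on all fixed data, including $T$ and the noise covariance, but not on $\epsilon$, the tolerance $\vartheta$, or the current reference. We write $a\asymp b$ if $cb\le a\le Cb$. For a random time $X$, we write $X\simeq b$ if $\mathbb E[X]\le Cb$ and $\mathbb P(X\ge cb)\ge1/2$.

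## 2 Problem Statement

Consider one operating mode of the prestabilized system of [1]:

$$x(t+1)=Ax(t)+Bv(t)+\omega(t),\qquad t\ge-1. \tag{1}$$

Here $x\in\mathbb R^n$, $v\in\mathbb R^m$, $A$ is Schur, and the $\omega(t)\sim\mathcal N(0,H)$ are independent. The initial state $x(-1)$ has finite mean and is independent of the noise.

There are finitely many constraints $F_ix+L_iv+\varsigma_i\le\alpha_i$, where $\varsigma_i$ is independent centered Gaussian output noise of variance $h_i\ge0$. A chance constraint has a quantile $q_i>0$, and an expectation constraint has $q_i=0$. Define

$$\Sigma(k)=\sum_{l=0}^{k-1}A^lH(A^l)^\top,\qquad \sigma_i(k)^2=F_i\Sigma(k)F_i^\top+h_i.$$

With $D=(I-A)^{-1}B$ and $G_i=F_iD+L_i$, the steady-state *slack* of a reference is

$$s_i(v)=\alpha_i-G_iv-q_i\sigma_i(\infty).$$

A *plan* is a sequence $v_0,\dots,v_T$, continued by $v_k=v_T$ for $k>T$. Let $\hat x_k$ be its noise-free response from $x$. The plan is *admissible* at $x$, written $(x,v_0,\dots,v_T)\in\tilde O_\infty$, if for all $i$ and all $k\ge0$

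$$F_i\hat x_k+L_iv_k+q_i\sigma_i(k)\le\alpha_i,\qquad s_i(v_T)\ge\epsilon. \tag{2}$$

Let $r$ be the constant desired reference. The first decision instant is $t=0$. At a decision instant, the AORG checks the *test*

$$(x(t),v(t-1))\in\mathrm{Proj}_{(x,v_0)}\tilde O_\infty \tag{3}$$

and considers the *program*

$$\max\sum_{i=0}^T\operatorname{tr}K_i\quad\text{s.t.}\quad v_i=v_{i-1}+K_i(r-v_{i-1}),\quad (x(t),v_0,\dots,v_T)\in\tilde O_\infty, \tag{4}$$

where $v_{-1}=v(t-1)$ and the $K_i$ are diagonal with gains in $[0,1]$.

If the test is passed and the program is feasible, a *release* occurs. Any measurably chosen maximizer is then applied, and the next decision instant is $t+T+1$. Otherwise $v(t)=v(t-1)$, and the next decision instant is $t+1$. The case where (3) holds but (4) is infeasible is not specified in [1]; we hold in that case too.

Let $v(-1)=\bar v\ne r$, unless stated otherwise. Let $\mathcal V$ be the box with opposite corners $\bar v$ and $r$, and let $J=\{j:\bar v_j\ne r_j\}$. The reference never leaves $\mathcal V$. Abbreviate $f=F_1$, $g=G_1$, $q=q_1$, $s=s_1$.

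**Assumption 1.** The state is measured, $H\succ0$, and $F_iA^kx\le0$ for all $i,k$ only if $x=0$.

The last condition follows from compactness of the constraint sets and observability, as assumed in [1].

**Assumption 2.** We have $s(r)=\epsilon$, $g\ne0$ and $g\bar v\le gr$. For $i\ge2$, $s_i\ge c_0>0$ on $\mathcal V$.

We vary $\epsilon\in(0,\min\{1,c_0/2\}]$ by moving $\alpha_1$, with all other data fixed.

Consider the eigenvalues of the observable part of $(f,A)$, and let $\rho$ and $\lambda_+$ be as in Section 1. Set

$$\theta=\max\{\rho^2,\lambda_+\}\ \text{ if } q>0,\qquad \theta=\lambda_+\ \text{ if } q=0.$$

**Assumption 3.** $\theta>0$, and those of these eigenvalues with modulus at least $\theta$ are simple.

An eigenvalue is called *slow* if its modulus exceeds $\theta$. Let $\rho_1\ge\dots\ge\rho_N$ be the slow moduli, a complex pair being counted twice, and define

$$a_j=1-\frac{\ln\rho_j}{\ln\theta}\in(0,1),\qquad \gamma_l=\sum_{j=l+1}^Na_j. \tag{5}$$

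Thus $a_1\ge\dots\ge a_N$, and $\gamma_l=0$ for $l\ge N$.

The maneuver is an *approach* if $g_j(r_j-\bar v_j)>0$ for all $j\in J$. This is always so when $m=1$. It is a *slide* if $J=\{j\}$ and $g_j=0$. For instance, in the aircraft of [1] with unit steady-state gain, changing the side-slip command while the roll command rests at its limit is a slide.

**Problem 1.** Let $t_\vartheta$ be the first decision instant $t$ with $\|v(t-1)-r\|\le\vartheta$, where $0\le\vartheta<\|v(-1)-r\|$. Determine the duration of a hold and the order of $t_\vartheta$.

## 3 Duration of a Hold

### 3.1 Preliminaries

The real modal form of the slow observable part gives a surjection $P:\mathbb R^n\to\mathbb R^N$ and an observable pair $(\varphi,\Lambda)$ such that

$$PA=\Lambda P,\qquad fA^kx=\varphi\Lambda^kPx+O(\theta^k\|x\|). \tag{6}$$

The matrix $\Lambda$ is block diagonal. Each block is either $-\rho_j$ or $\rho_j$ times a rotation with nonreal eigenvalues.

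**Proposition 1.** There is $k_0$ such that $\max_{0\le k\le k_0}\varphi\Lambda^k\xi\ge c\|\xi\|$ for all $\xi$.

*Proof.* The cone $\{\xi:\varphi\Lambda^k\xi\le0\ \forall k\ge0\}$ is closed, convex and $\Lambda$-invariant, and it is pointed by observability. A matrix that leaves a nonzero cone of this kind invariant has a nonnegative real eigenvalue, by the Perron–Frobenius theorem for cones [9] applied on its span. Hence the cone is $\{0\}$. Compactness of the unit sphere gives $k_0$ and $c$. ∎

Define the box

$$\mathcal B(\bar s)=\prod_{j=1}^N[-\bar s^{\,a_j},\bar s^{\,a_j}].$$

**Proposition 2 ([11]).** The volume of a Minkowski sum of segments $[0,w_i]\subset\mathbb R^N$ is the sum of $|\det|$ over all choices of $N$ of the vectors $w_i$.

Consequently, for a fixed $N\times l$ matrix $W$ and $u>0$,

$$\mathrm{vol}\big(\mathcal B(\bar s)\oplus uW[0,1]^l\big)\asymp\max_{\mathcal I}\ u^{|\mathcal I|}\prod_{j\notin\mathcal I}\bar s^{\,a_j}, \tag{7}$$

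where $\mathcal I$ ranges over the linearly independent sets of rows of $W$, including the empty set.

**Remark 1.** Suppose that $(\Lambda,d)$ is controllable and that the columns of $W$ are $\Lambda^{-i}d$ for $l$ consecutive integers $i$. If $n'$ rows have modulus at least a given value, they form a Krylov matrix of a controllable pair, and so have rank $\min\{l,n'\}$. Selecting rows in order of decreasing modulus therefore gives an independent set with exponents $a_1,\dots,a_{\min\{l,N\}}$.

While $v$ is held, the error $e=x-Dv$ obeys $e_{k+1}=Ae_k+\omega_k$. Its stationary law is $\pi=\mathcal N(0,\Sigma(\infty))$, and $\pi\asymp\mathrm{vol}$ on any fixed ball.

**Lemma 1.** Let $\mathcal E\subset\mathcal S$ be Borel subsets of a fixed ball, with $p=\pi(\mathcal S)>0$. Let $\mathbb E\|e_0\|\le C$ and $\tau=\min\{k\ge1:e_k\in\mathcal S\}$. Then

$$\mathbb E[\tau]=\frac1p+O(1),\qquad \mathbb P(\tau\le k)\le Ckp,\qquad \mathbb P(e_\tau\in\mathcal E)\asymp\frac{\pi(\mathcal E)}p .$$

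Moreover, $p\tau$ converges in law to a unit exponential variable as $p\to0$.

*Proof.* Given $e_0=x$ and $k\ge1$, the law of $e_k$ is $\mathcal N(A^kx,\Sigma(k))$, with $H\preceq\Sigma(k)\preceq\Sigma(\infty)$. These densities are uniformly bounded, which gives the second claim. They are also uniformly Lipschitz in the mean and covariance, which converge geometrically. Hence, uniformly in $z\in(0,1)$,

$$U(x):=\sum_{k\ge1}z^k\,\mathbb P(e_k\in\mathcal E\mid e_0=x)=\pi(\mathcal E)\Big(\frac z{1-z}+O(1+\|x\|)\Big).$$

The strong Markov property gives $\mathbb E[U(e_0)]=\mathbb E[z^\tau(\mathbf 1_{\mathcal E}(e_\tau)+U(e_\tau))]$. Since $e_\tau$ is bounded,

$$\mathbb E[z^\tau\mathbf 1_{\mathcal E}(e_\tau)]=\pi(\mathcal E)\Big(\frac{z(1-\mathbb E[z^\tau])}{1-z}+O(1)\Big). \tag{8}$$

Let $z\uparrow1$. With $\mathcal E=\mathcal S$, this shows that $\mathbb E[\tau]$ is finite and equals $1/p+O(1)$. With general $\mathcal E$ it gives $\mathbb P(e_\tau\in\mathcal E)=\pi(\mathcal E)(1/p+O(1))$. This proves the third claim for small $p$. For other $p$, use also $\mathbb P(e_\tau\in\mathcal E)\ge\mathbb P(e_1\in\mathcal E)\ge c\pi(\mathcal E)$.

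Finally, $\mathcal E=\mathcal S$ and $z=\exp(-\lambda p)$ in (8) give $\mathbb E[\exp(-\lambda p\tau)]\to1/(1+\lambda)$ for each $\lambda>0$. ∎

### 3.2 The Admissible Set Near the Limit

Fix $v_{-1}=v\in\mathcal V$ and $e=x-Dv$. Describe a plan by its increments $\Delta_i=v_i-v_{i-1}$, and put

$$y_k=\hat x_k-Dv_k=A^ke-\sum_{i=0}^{\min\{k,T\}}A^{k-i}D\Delta_i .$$

The first condition in (2) becomes

$$F_iy_k\le s_i(v_k)+q_i(\sigma_i(\infty)-\sigma_i(k)). \tag{9}$$

Denote the last term for $i=1$ by $m_k$. Since $\sigma_1(\infty)^2-\sigma_1(k)^2=fA^k\Sigma(\infty)(fA^k)^\top\asymp\rho^{2k}$, we have $m_k\asymp q\rho^{2k}$. In particular, $m_k\le C\theta^k$.

Choose a point $e^\circ$ as follows. If $\theta>\lambda_+$, take $e^\circ=0$. If $\theta=\lambda_+$, take a small vector whose observable part is an eigenvector for $\lambda_+$, with its sign chosen so that $fe^\circ<0$. In both cases, for some $c_1>0$ and all $k\ge0$,

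$$Pe^\circ=0,\qquad m_k-fA^ke^\circ\ge c_1\theta^k,\qquad |F_iA^ke^\circ|\le c_0/4\quad(i\ge2). \tag{10}$$

Finally, define the linear map $M\Delta=\sum_{i=0}^T\Lambda^{-i}PD\Delta_i$.

**Lemma 2.** Consider a plan with values in $\mathcal V$ and terminal slack $\bar s=s(v_T)\ge\epsilon$. Let $\xi=Pe-M\Delta$. There is $c_2>0$ such that:

(a) If the plan is admissible, then $\|e\|\le C$ and $\xi\in C\mathcal B(\bar s)$.

(b) If $\|e-e^\circ\|\le c_2$, $\|\Delta\|\le c_2$ and $\xi\in c_2\mathcal B(\bar s)$, then the plan is admissible.

(c) If $T\ge1$, $s(v)\ge\epsilon$ and $\|e-e^\circ\|\le c_2$, then the test (3) is passed.

*Proof.* By (6), for all $k\ge0$,

$$fy_k=\varphi\Lambda^k\xi+fA^ke^\circ+O\big(\theta^k(\|e-e^\circ\|+\|\Delta\|)\big). \tag{11}$$

For the finitely many $k<T$, the increments not yet applied are absorbed in the remainder.

(a) Assumption 1 and compactness give $k_1$ with $\max_{i,\,k\le k_1}F_iA^ke\ge c\|e\|$. The increments and the right-hand sides of (9) are bounded, so $\|e\|\le C$. Then (9) and (11) give

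$$\varphi\Lambda^k\xi\le\bar s+C\theta^k,\qquad k\ge T.$$

Let $K$ be the least integer $K\ge T$ with $\theta^K\le\bar s$. Since $\bar s$ is bounded, $\theta^K\asymp\bar s$. Proposition 1, applied to $\Lambda^K\xi$, gives $\|\Lambda^K\xi\|\le C\bar s$. As $\rho_j=\theta^{1-a_j}$, it follows that $|\xi_j|\le C\bar s\rho_j^{-K}\le C\bar s^{\,a_j}$.

(b) We have $\bar s^{\,a_j}\rho_j^k=\bar s^{\,a_j}(\theta^k)^{1-a_j}\le\bar s+\theta^k$. Hence (10) and (11) give

$$fy_k-m_k\le Cc_2(\bar s+\theta^k)-c_1\theta^k .$$

Take $c_2$ small. For $k\ge T$, the right-hand side is at most $\bar s=s(v_k)$. For $k<T$, it is at most $-c_1\theta^T/2$, whereas $s(v_k)\ge-Cc_2$. For $i\ge2$, $F_iy_k\le c_0/4+Cc_2\le c_0$. Thus (2) holds.

(c) Choose $w$ with $gw=1$, and use the plan $v_0=v$, $v_1=\dots=v_T=v-\eta w$. By (10), the first constraint holds if $f(e-e^\circ)\le c_1$ and

$$fA^k(e-e^\circ)+\eta fA^{k-1}Dw\le\eta+c_1\theta^k,\qquad k\ge1.$$

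Choose $k_2$ such that $|fA^{k-1}Dw|\le1/2$ for $k>k_2$. Next choose $\eta>0$ such that $\eta|fA^{k-1}Dw|\le c_1\theta^{k_2}$ for $1\le k\le k_2$. Then reduce $c_2$ so that $|fA^k(e-e^\circ)|\le\min\{\eta/2,c_1\}$ for all $k$. If $\eta$ and $c_2$ are small, the other rows satisfy $F_iy_k\le c_0/2\le s_i(v_k)$, and every terminal slack is at least $\epsilon$. ∎

For a compact convex family $\mathcal D$ of plans in $\mathcal V$, let $\mathcal A(\mathcal D)$ be the set of errors $e$ at which some member of $\mathcal D$ is admissible.

**Lemma 3.** There is $c_3>0$ such that:

(a) If all terminal slacks in $\mathcal D$ are at most $\bar s$, then $\mathrm{vol}\,\mathcal A(\mathcal D)\le C\,\mathrm{vol}(\mathcal B(\bar s)\oplus M\mathcal D)$.

(b) If they are all at least $\bar s\ge\epsilon$, and $\|\Delta\|\le c_3$ on $\mathcal D$, then the part of $\mathcal A(\mathcal D)$ within distance $c_2$ of $e^\circ$ has volume at least $c\,\mathrm{vol}(\mathcal B(\bar s)\oplus M\mathcal D)$.

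*Proof.* By convexity, rescaling one summand by a constant changes the volume of the sum by at most a constant factor. Part (a) thus follows from Lemma 2(a). For (b), let $P^\dagger$ be a right inverse of $P$. For small $c_3$, Lemma 2(b) applies to every $e=e^\circ+P^\dagger\zeta+w$ with $\zeta\in c_3\mathcal B(\bar s)\oplus M\mathcal D$, $w\in\ker P$ and $\|w\|\le c_3$. ∎

### 3.3 The Holding Time

Let $\mathcal S(v)$ be the set of errors at which a release occurs when $v$ is in force, and let $p(v)=\pi(\mathcal S(v))$. By Lemma 2(a), these sets lie in a fixed ball.

A *cycle* consists of the $\tau$ decision instants up to and including a release, followed by the remaining $T$ steps of the plan. The state one step before a cycle begins is either $x(-1)$ or the state $T$ steps after the previous release. Its conditional mean norm, given the history up to that release, is therefore bounded. Hence Lemma 1 applies to every cycle, conditionally on that history.

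**Theorem 1.** Let Assumptions 1–3 hold, and suppose that the maneuver is an approach or that $T=0$. Then, for $v\in\mathcal V$ with $s(v)\ge\epsilon$,

$$p(v)\asymp s(v)^{\gamma_0}.$$

A cycle at $v$ has $\mathbb E[\tau]=1/p(v)+O(1)$. If $N\ge1$, then $p(v)\tau$ tends in law to a unit exponential variable as $s(v)\to0$.

*Proof.* If the constant plan is admissible, a release occurs. Lemma 3(b) with $\mathcal D=\{0\}$ gives the lower bound. If $T=0$, the test says exactly that the constant plan is admissible, and Lemma 3(a) gives the upper bound.

In an approach, every plan in (4) has terminal slack at most $s(v)$ and $\|\Delta\|\le Cs(v)$. Since $a_j<1$, we have $M\Delta\in C\mathcal B(s(v))$, and Lemma 3(a) again gives the upper bound. The remaining claims follow from Lemma 1. ∎

**Remark 2.** The transient fault-detection scheme of [1] changes the cost in (4) and adds constraints. This can only shrink $\mathcal S(v)$, so the upper bound on $p(v)$ applies to it. Also, [1] restarts the index of the tightening at the end of the plan. This preserves $m_k\asymp q\rho^{2k}$ and does not affect the proofs.

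## 4 Convergence Time

Let $v^{(i)}$ be the reference in force when cycle $i\ge0$ begins, and let $\nu$ be the first index with $\|v^{(\nu)}-r\|\le\vartheta$. Then $t_\vartheta=\sum_{i<\nu}(\tau_i+T)$, and Lemma 1 gives

$$\mathbb E[t_\vartheta]\le C\,\mathbb E\sum_{i<\nu}\frac1{p(v^{(i)})}. \tag{12}$$

**Lemma 4.** Let $w^{(i)}$ be nonincreasing, positive for $i<\nu$, and determined by $v^{(i)}$. Suppose that, with conditional probability at least $c$, cycle $i$ is the last one or gives $w^{(i+1)}\le(1-c)w^{(i)}$. Then, for each $w>0$, the expected number of $i<\nu$ with $w^{(i)}\in(w,2w]$ is at most $C$.

*Proof.* At most a constant number of these cycles can have the stated outcome. The expected number that do is at least $c$ times the expected number of all of them. ∎

### 4.1 Approaching the Limit

**Theorem 2.** Let Assumptions 1–3 hold, and let the maneuver be an approach.

(a) For every $T$, $\mathbb E[t_\vartheta]\le C(\epsilon+\vartheta)^{-\gamma_0}$.

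(b) If $|J|T<N$, then $t_\vartheta\simeq(\epsilon+\vartheta)^{-\gamma_0}$.

(c) For every $T$ there is $s_*>0$, independent of $\epsilon$ and $\vartheta$, such that $t_\vartheta\simeq(\epsilon+\vartheta)^{-\gamma_0}$ for every initial reference $v(-1)\in\mathcal V$ with $s(v(-1))\le s_*$.

*Proof.* Put $\delta=\epsilon+\vartheta$ and $s^{(i)}=s(v^{(i)})$. On $\mathcal V$, the numbers $u_j=g_j(r_j-v_j)$ are nonnegative, $s(v)=\epsilon+\sum_ju_j$, and $\|r-v\|\asymp\sum_ju_j$. Hence $s^{(i)}\ge c\delta$ for $i<\nu$, and $s^{(\nu)}\le C\delta$.

*Step 1: progress in a cycle.* Let $\bar s$ be the current slack and $\eta$ a small constant. Call channel $j$ *short* if $u_j\le\eta\bar s$, and *long* otherwise. Consider the candidate plan that reduces each $u_j$ by $\min\{u_j,\eta\bar s\}$ at its first step and is constant afterwards. Its terminal slack is at least $\max\{\epsilon,\bar s/2\}$, and $M\Delta\in C\eta\mathcal B(\bar s)$.

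By Lemma 2(b), both the candidate and the constant plan are admissible on

$$\mathcal E=\{e^\circ+P^\dagger\zeta+w:\ \zeta\in\eta\mathcal B(\bar s),\ w\in\ker P,\ \|w\|\le\eta\}. \tag{13}$$

Since $\pi(\mathcal E)\ge c\bar s^{\,\gamma_0}$, Lemma 1 and Theorem 1 show that the release occurs in $\mathcal E$ with probability at least $c$.

Suppose it does. The candidate can be realized with all gains of the short channels equal to 1, and with a first gain of at least $\eta$ in each long channel. If no channel is long, every maximizer has all gains equal to 1 and reaches $r$. Otherwise, the gains of the long channels in any maximizer sum to at least $\eta$. One of them is then at least $\eta/(m(T+1))$, and the slack falls by at least $\eta^2\bar s/(m(T+1))$. Thus Lemma 4 applies to $s^{(i)}$.

*Step 2: upper bound.* If $N\ge1$, then $\gamma_0>0$, and summing (12) over the dyadic ranges above $c\delta$ proves (a). If $N=0$, the box condition in Lemma 2(b) is void, and Step 1 works with $\eta$ in place of $\eta\bar s$. Each successful cycle then reaches $r$ or lowers the slack by a constant. Since $p\ge c$, we get $\mathbb E[t_\vartheta]\le C$.

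*Step 3: the governor is unlikely to finish from far away.* As $t_\vartheta\ge1$, it remains to prove the lower bounds for $N\ge1$ and small $\delta$.

If cycle $i$ is the last one, its plan has terminal slack at most $C\delta$ and $\|\Delta\|\le Cs^{(i)}$. By Lemma 3(a), the errors allowing such a plan have volume at most $C\prod_j(\delta^{a_j}+s^{(i)})$. By Lemma 1 and Theorem 1, the conditional probability that cycle $i$ is last is at most

$$C\prod_{j=1}^N\Big[(\delta/s^{(i)})^{a_j}+(s^{(i)})^{1-a_j}\Big]\le C\Big[(\delta/s^{(i)})^{a_1}+(s^{(i)})^{1-a_1}\Big],$$

because every factor is bounded. Summing over dyadic ranges with Lemma 4 gives

$$\mathbb P\big(R\delta<s^{(\nu-1)}\le s_*\big)\le C\big(R^{-a_1}+s_*^{1-a_1}\big)\le\tfrac18$$

for a large constant $R$ and a small constant $s_*$.

In case (c), $s^{(\nu-1)}>s_*$ is impossible. In case (b), the increments of a last plan lie within $C\vartheta$ of an affine space of dimension $|J|T<N$, namely the increments in the channels $J$ with $\sum_l\Delta_l=r-v^{(i)}$. For the family $\mathcal D$ of such plans, $\mathcal B(C\delta)\oplus M\mathcal D$ is therefore a bounded set within $C\delta^{a_N}$ of a hyperplane. A cycle with slack above $s_*$ is thus last with probability at most $C\delta^{a_N}$. By Lemma 4, the expected number of these cycles is bounded. Hence $\mathbb P(s^{(\nu-1)}>s_*)\le1/8$ for small $\delta$.

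*Step 4: lower bound.* With probability at least $3/4$, some cycle $i<\nu$ has $s^{(i)}\le R\delta$. For the first such cycle, the conditional probability of $\tau_i\le k$ is at most $Ck\delta^{\gamma_0}$. This is at most $1/4$ for $k=c\delta^{-\gamma_0}$. Therefore $\mathbb P(t_\vartheta\ge c\delta^{-\gamma_0})\ge9/16$. ∎

**Remark 3.** We have $\gamma_0=0$ exactly when $\rho$ itself is an observable eigenvalue. Thus the worst-case mean time of an approach stays bounded as $\epsilon\to0$ if and only if one of the slowest observable poles is real and positive. Tightening by the stationary variance at all lags, as in [7], amounts to taking $q=0$ and shifting $\alpha_1$. When Assumption 3 still holds, this cannot decrease $\gamma_0$.

**Remark 4.** The constraints themselves do not force this delay. Start from the stationary law at $\bar v$, and apply $v(t)=r-\mu^{t+1}(r-\bar v)$. The variances stay stationary, and the mean of $x(t)-Dv(t)$ has norm at most $C(1-\mu)\mu^t$, uniformly for $\mu$ near 1. In an approach, the slack is at least $\epsilon+c\mu^t$. All constraints therefore hold for a fixed $\mu$ close enough to 1, and they continue to hold if $v$ jumps to $r$ once $\mu^t\le c\epsilon$. This open-loop reference arrives in $O(1+\ln(1/\epsilon))$ steps.

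### 4.2 The Optimal Exponent and the Waypoint AORG

Theorem 2(c) has a simple cause. The AORG accepts partial moves, and the distance that remains is then too small to cancel the slow modes. This suggests refusing partial moves.

The *waypoint AORG* divides the segment from $\bar v$ to $r$ into $n_w$ equal legs. On each leg it runs (3)–(4) with the end of the leg as the desired reference and with the added constraint $K_T=I$. Every accepted plan thus completes a leg.

Let $B_J$ consist of the columns of $B$ indexed by $J$. For $T\ge1$, define

$$W_T=[\Lambda^{-1}PB_J\ \cdots\ \Lambda^{-T}PB_J],\qquad \gamma^*=\min_{\mathcal I}\sum_{j\notin\mathcal I}a_j,$$

where $\mathcal I$ ranges over the independent sets of rows of $W_T$.

**Theorem 3.** Let Assumptions 1–3 hold and let $T\ge1$.

(a) Under any causal choice of the reference, let $t^*$ be the first $t\ge0$ at which some plan with values in $\mathcal V$ and $v_T=r$ is admissible. Then $\mathbb P(t^*+1\ge c\epsilon^{-\gamma^*})\ge1/2$.

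(b) For every sufficiently large fixed $n_w$, the arrival time of the waypoint AORG satisfies $t_0\simeq\epsilon^{-\gamma^*}$.

(c) $\gamma^*=0$ if and only if $\operatorname{rank}W_T=N$. If $|J|=1$ and $(\Lambda,PB_J)$ is controllable, then $\gamma^*=\gamma_T$.

*Proof.* Let $\mathcal Z$ be the space of increment sequences in the channels $J$ with zero sum. Since $PD=(I-\Lambda)^{-1}PB$,

$$(\Lambda^{-i}-\Lambda^{-(i-1)})PD=\Lambda^{-i}PB.$$

Hence $W_T$ is the matrix of $M$ restricted to $\mathcal Z$, in the basis of consecutive differences.

(a) Measure errors and increments from $v=r$. The plans in question form a bounded convex subset of $\mathcal Z$. By Lemma 3(a) and (7), the states at which one of them is admissible have volume at most $C\epsilon^{\gamma^*}$. Whatever the past references, $x(t)$ has a uniformly bounded conditional density, because $H\succ0$. Thus $\mathbb P(t^*+1\le k)\le Ck\epsilon^{\gamma^*}$.

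(b) The plans for one leg form a product of simplices with nonempty interior in a translate of $\mathcal Z$. For large $n_w$ they satisfy $\|\Delta\|\le c_3$. Every waypoint has slack at least $\epsilon$. By Lemma 2(c), Lemma 3(b) and (7), each leg has stationary release probability at least $c\epsilon^{\gamma^*}$. Lemma 1 bounds the mean duration of each of the $n_w$ cycles by $C\epsilon^{-\gamma^*}$. The lower bound follows from (a), as $t_0\ge t^*+1$.

(c) The first claim holds because all $a_j>0$. The second follows from Remark 1. ∎

### 4.3 Moving Along the Limit

In a slide the slack equals $\epsilon$ throughout, so the delay affects the entire move.

**Theorem 4.** Let Assumptions 1–3 hold. Let the maneuver be a slide, with $N\ge1$ and $(\Lambda,PB_J)$ controllable, and let $\vartheta\le\|\bar v-r\|/2$.

(a) If $T=0$, then $t_\vartheta\simeq\epsilon^{-(\gamma_0+a_1)}$.

(b) If $1\le T<N$ and $\vartheta\ge\epsilon^{a_{T+1}}$, then $t_\vartheta\simeq\epsilon^{-\gamma_{T+1}}\vartheta^{-(T+1)}$.

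(c) If $T\ge N$ and $\vartheta>0$, then $\mathbb E[t_\vartheta]\le C\vartheta^{-N}$.

*Proof.* Write $u=\|r-v\|$ and $d=(I-\Lambda)^{-1}PB_J$. The pair $(\Lambda,d)$ is controllable, and on the moving channel $M=[d\ \ \Lambda^{-1}d\ \cdots\ \Lambda^{-T}d]$.

(a) At a release, both $Pe$ and $Pe-d\Delta_0$ lie in $C\mathcal B(\epsilon)$. By controllability, $d$ has a nonzero entry in a block of modulus $\rho_1$. Hence $|\Delta_0|\le C\epsilon^{a_1}$, and at least $c\epsilon^{-a_1}$ releases are needed. By Theorem 1 and the bounded conditional density, the expected number of releases in $k$ steps is at most $Ck\epsilon^{\gamma_0}$. Markov's inequality gives the lower bound.

Conversely, on the set (13) with $\bar s=\epsilon$, the test is passed and a step of length $\min\{u,c\epsilon^{a_1}\}$ is admissible. Each cycle releases in this set with probability at least $c$. Thus $\mathbb E[\nu]\le C\epsilon^{-a_1}$, and (12) gives the upper bound.

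(b), (c) The increments allowed in (4) lie in a cube of side $u$. For a small constant $\eta$, they include the cube in which every increment points toward $r$ and has length in $[\eta u,2\eta u]$. Lemma 2(c) and Lemma 3 give

$$p(v)\asymp\mathrm{vol}\big(\mathcal B(\epsilon)\oplus uM[0,1]^{T+1}\big).$$

Together with Lemma 1, they also show that, with probability at least $c$, a plan from the smaller cube is admissible at the release. In that event the optimal gains of the moving channel sum to at least $\eta$, so $u$ is multiplied by at most $1-\eta/(T+1)$. Hence Lemma 4 applies to $u^{(i)}=\|r-v^{(i)}\|$.

By (7) and Remark 1, $p(v)\ge cu^N$ in case (c). In case (b),

$$p(v)\asymp u^{T+1}\epsilon^{\gamma_{T+1}}\qquad\text{for }u\ge\epsilon^{a_{T+1}}. \tag{14}$$

Both upper bounds follow by summing (12) over dyadic ranges of $u>\vartheta$.

For the lower bound in (b), a last plan has total length between $u-\vartheta$ and $u$. Such increments lie in a translate of a sum of $T$ segments of length $Cu$ and one segment of length $C\vartheta$. Apply Lemma 3(a) and Proposition 2, bounding each determinant by the product of its column lengths. Since $u>\vartheta\ge\epsilon^{a_{T+1}}$, the largest product is, up to a constant, the one that omits the box sides $\epsilon^{a_1},\dots,\epsilon^{a_{T+1}}$. The errors allowing a last plan therefore have volume at most $Cu^T\vartheta\epsilon^{\gamma_{T+1}}$.

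By (14) and Lemma 1, cycle $i$ is last with conditional probability at most $C\vartheta/u^{(i)}$. Lemma 4 gives $\mathbb P(u^{(\nu-1)}>R\vartheta)\le C/R\le1/4$ for a large constant $R$. Step 4 of the proof of Theorem 2, with (14) in place of Theorem 1, completes the proof. ∎

## 5 Example

Let $A$ be $\rho$ times a block-diagonal matrix of $l$ rotations with distinct angles in $(0,\pi)$. Let $H=(1-\rho^2)I$ and $f=l^{-1/2}[1\ 0\ \cdots\ 1\ 0]$. Impose a chance constraint on $fx$ without output noise, together with a distant lower bound. Suppose that one channel moves and that it controls all modes.

Then $\theta=\rho^2$, $N=2l$, and every $a_j=1/2$. Table 1 lists the exponents for $l=2$.

**Table 1.** Exponent of $1/\epsilon$ in the mean time, for two equally damped oscillatory modes.

| Scheme and task | $T=0$ | $T=1$ | $T=2$ | $T=3$ | $T\ge4$ |
|---|---|---|---|---|---|
| AORG, approach, arrival from the worst start in $\mathcal V$ | 2 | 2 | 2 | 2 | 2 |
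| Waypoint AORG, arrival | – | 3/2 | 1 | 1/2 | 0 |
| AORG, slide, to a fixed tolerance | 5/2 | 1 | 1/2 | 0 | 0 |

The effect is already large at moderate margins. Let $T=0$, and suppose that the angles together with $\pi$ are rationally independent. At slack $\epsilon$, the test requires

$$fA^ke+q\sqrt{1-\rho^{2k}}\le q+\epsilon\qquad\text{for all }k.$$

Let $b_1,\dots,b_l$ be the amplitudes of the modes in $fA^ke$, and put $R_0^2=2q\epsilon+\epsilon^2$. As $\rho\to1$, the window of lags on which $\rho^k$ is close to $R_0/(q+\epsilon)$ becomes arbitrarily long. By Kronecker's theorem, the phases nearly align somewhere in this window. The test therefore fails for $\rho$ near 1 whenever $\sum_ib_i>R_0$.

Under the stationary law, the $b_i$ are independent with densities at most $lb$. Hence

$$\limsup_{\rho\to1}p\le\frac{l^lR_0^{2l}}{(2l)!}.$$

Take $q=1.96$ and $\epsilon=0.01$, which is one percent of the stationary standard deviation of the output. For $l=1,2,3$, the bound is approximately $2.0\times10^{-2}$, $2.6\times10^{-4}$ and $2.3\times10^{-6}$, respectively.

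## 6 Conclusion

This paper quantified the infeasibility-handling mechanism of the AORG near a single constraint limit. Under Assumptions 1–3, the holding time and the worst-case convergence time of an approach are powers of the steady-state slack. Their exponent is read off the closed-loop spectrum and does not depend on the horizon. Requiring each plan to complete a leg gives the best exponent available for plans between the initial and desired references. With one controlling channel, each step of the horizon then removes the slowest remaining mode from the exponent.

Several simultaneously active constraints, repeated slow eigenvalues, the case $\theta=0$, and estimated states are not covered and are left for future work.
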